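# A Short Proof of Consistency for $Q$-Matrix Estimation in the DINA and DINO Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu and Ying (2011) proposed a least squares estimator of the $Q$-matrix and stated that it is consistent for a complete $Q$-matrix, even when the slipping and guessing parameters are unknown. This paper gives a short, self-contained proof. Its main step reduces the model, one attribute at a time, to two latent classes and three items. The theorem for unknown parameters must be read with two standard conventions that its statement does not spell out: a consistent estimator converges at every parameter value, and an estimated guessing probability does not exceed the estimated success probability of a capable subject. With these conventions we prove the theorem in full, with no added assumption on the $Q$-matrix. We show by example that it is false if either convention is dropped.

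*Keywords:* Cognitive assessment, consistency, DINA model, DINO model, identifiability, $Q$-matrix.

## 1 Introduction

Diagnostic classification models explain a subject's responses to test items through a few unobserved binary attributes. The $Q$-matrix (Tatsuoka, 1983) records which attributes each item involves. In the DINA model (Junker and Sijtsma, 2001) an item calls for all of its attributes, and in the DINO model (Templin and Henson, 2006) any one of them suffices.

Liu, Xu and Ying (2013) studied the estimation of $Q$ when the guessing parameters are known. In a companion paper (Liu, Xu and Ying, 2011; henceforth LXY) they allowed all item parameters to be unknown. The main theorem of LXY, their Theorem 2, asserts consistency in that setting. Its proof rests on a long case analysis of column spaces, and it has a gap, which we describe in Section 3.

Later work concentrated on identifiability. Chen, Liu, Xu and Ying (2015) assumed at least two single-attribute items for each attribute, as does the tensor unfolding argument of Gu (2025). For a known $Q$, Xu and Zhang (2016) and Gu and Xu (2019) determined exactly when the DINA parameters are identifiable. Gu and Xu (2021) showed that the same conditions identify $Q$ jointly with the parameters. These last three papers are the closest to ours. Together they give the identifiability behind the theorem of LXY, apart from competing models on the boundary of the parameter space, which the estimator also searches. Lin and Xu (2026) give conditions that identify $Q$ alone and do not require completeness.

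This paper proves the theorem of LXY from first principles, including the part of the results of Gu and Xu that it needs. There are two simplifications. First, a single backward induction recovers all the item parameters. At each stage it isolates two latent classes in both the true and the competing model, and two scalar equations then give the parameters. Boundary cases need no separate treatment, and the competing matrix is determined afterwards by counting. Second, the necessary conditions on the columns of $Q$ all come from one product formula for independent attributes. We use no rank computations and quote no identifiability theorem.

Several ingredients are borrowed. Shifted moments and the DINA–DINO duality appear in LXY. Choosing the shifts so as to cancel latent classes is the technique of Xu and Zhang (2016) and Xu (2017). The identifiability of two classes from three items is classical (Lazarsfeld and Henry, 1968; Kruskal, 1977). Our preliminary step, which orders the attributes and makes a block of the competing matrix triangular, is an idea of Gu and Xu; see Step 1 of the proof in Gu and Xu (2023). As we recall it, the supplement to Gu and Xu (2021) begins in the same way and then takes four further steps for different groups of parameters and rows. The two-class induction and the counting argument replace those steps.

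Section 2 states the results. Section 3 shows that the two conventions are needed. Section 4 contains the proofs, except for that of the central proposition, which is in the Appendix.

## 2 Main results

### 2.1 Notation and model specification

There are $m$ items and a known number $k$ of attributes. A subject has a profile $A=(A^1,\dots,A^k)\in\{0,1\}^k$, with distribution $p=(p_A)$, and responses $R=(R^1,\dots,R^m)\in\{0,1\}^m$. We write $\mathbf 1$ for the profile with every attribute, and $\mathbf 1-e_j$ for the profile lacking only attribute $j$. The symbols $\succ$ and $\succeq$ denote strict and weak inequality in every coordinate.

For an $m\times k$ binary matrix $Q$, let $q_i=\{j:Q_{ij}=1\}$. For a set $I$ of items, let $q_I=\bigcup_{i\in I}q_i$. The capability indicator is
$$\xi^i(A)=\prod_{j\in q_i}A^j\quad\text{(DINA)},\qquad \xi^i(A)=1-\prod_{j\in q_i}(1-A^j)\quad\text{(DINO)}.$$
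Given $A$, the responses are independent, and $R^i=1$ with probability
$$\theta_i(A)=g_i+(c_i-g_i)\,\xi^i(A).$$
Here $g_i$ is the guessing probability and $1-c_i$ is the slipping probability. The true model is $(Q,c,g,p)$. Primes, as in $q_i'$ and $\theta'$, refer to a competing model $(Q',c',g',p')$ with the same $m$ and $k$.

### 2.2 Estimation of the $Q$-matrix

We recall the estimators of LXY, based on the responses $R_1,\dots,R_N$ of $N$ subjects.

**DINA model.** For each nonempty set $I$ of items and each profile $A$, put
$$T_{c,g}(Q)_{I,A}=\prod_{i\in I}\theta_i(A),\qquad \alpha_I=\frac1N\sum_{r=1}^N\prod_{i\in I}R_r^i .$$
The loss is
$$S_{c',g'}(Q')=\min_{p'}\,|T_{c',g'}(Q')p'-\alpha|,\tag{1}$$
where $p'$ ranges over probability vectors and $|\cdot|$ is the Euclidean norm.

If $(c,g)$ is known, $\hat Q$ minimizes $S_{c,g}(Q')$ over all binary $m\times k$ matrices. Otherwise, each $Q'$ comes with an estimator $(\hat c(Q'),\hat g(Q'))$ with coordinates in $[0,1]$, and $\hat Q$ minimizes $S_{\hat c(Q'),\hat g(Q')}(Q')$. In both cases $\hat p$ attains the corresponding minimum in (1) at $\hat Q$. Ties may be broken by any measurable rule.

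**DINO model.** The definitions are the same, with $T$ and $\alpha$ replaced by
$$U_{c,g}(Q)_{I,A}=1-\prod_{i\in I}(1-\theta_i(A)),\qquad \beta_I=1-\frac1N\sum_{r=1}^N\prod_{i\in I}(1-R_r^i).$$

### 2.3 Theoretical properties

Write $Q'\sim Q$ if the two matrices agree up to a permutation of columns. The conditions of LXY are as follows.

- **C1.** $Q$ is complete: the items can be numbered so that $q_j=\{j\}$ for $j\le k$. We always use such a numbering.
- **C2.** $T$ and $U$ are saturated: every nonempty set $I$ is used, as above.
- **C3.** The subjects are independent and identically distributed.
- **C4.** $p\succ0$.

**Definition 1.** For a given $Q$, an estimator of $(c,g)$ is *consistent* if it converges in probability to $(c,g)$ under every model $(Q,c,g,p)$ with $c\succ g$ and $p\succ 0$.

**Theorem 1.** *Consider the DINA model under C1–C4. Suppose that $c$ and $g$ are known and that $c_i\ne g_i$ for all $i$. Then $P(\hat Q\sim Q)\to1$. With the columns of $\hat Q$ suitably ordered, $\hat p\to p$ in probability.*

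**Theorem 2.** *Consider the DINA model under C1–C4, with $c\succ g$ unknown. Suppose that $\hat c(Q')\succeq\hat g(Q')$ for every $Q'$, and that $(\hat c(Q),\hat g(Q))$ is consistent. Then $P(\hat Q\sim Q)\to1$. With the columns of $\hat Q$ suitably ordered, $\hat p\to p$ in probability.*

**Theorem 3.** *Theorems 1 and 2 also hold for the DINO model.*

**Remark 1.** These are Theorems 1–4 of LXY with the conventions made explicit. LXY assume $c_i\neq g_i$ in the propositions behind their theorems. It is indispensable, since otherwise row $i$ of $Q$ has no effect on the data. In Theorem 2, any other prescribed pattern of signs for the differences $c_i-g_i$ would do equally well: apply the propositions of Section 4 after replacing $R^i$ by $1-R^i$ on the reversed items.

The proof also shows when the hypothesis of Theorem 2 can be met. Let
$$M_j=\{i>k: j\in q_i\},\qquad j=1,\dots,k,$$
and consider the condition of Gu and Xu (2019, 2021).

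- **C5.** No row of $Q$ is zero, and $M_1,\dots,M_k$ are distinct sets with at least two elements each.

**Corollary 1.** *In the DINA model under C1–C3, a consistent estimator of $(c,g)$ exists if and only if C5 holds. In that case, a minimizer of $S_{c',g'}(Q)$ subject to $c'\succeq g'$ is consistent.*

## 3 Discussions

**The meaning of consistency.** Theorem 2 is false if $(\hat c(Q),\hat g(Q))$ is only required to converge at the true parameter value. Take $p_{00}=p_{11}=3/8$, $p_{01}=p_{10}=1/8$, and
$$Q=\begin{pmatrix}1&0\\0&1\\1&0\end{pmatrix},\quad c=\left(\tfrac58,\tfrac34,\tfrac58\right);\qquad Q'=\begin{pmatrix}1&0\\0&1\\0&1\end{pmatrix},\quad c'=\left(\tfrac34,\tfrac58,\tfrac58\right).$$
Let $g_i=1-c_i$, $g_i'=1-c_i'$ and $p'=p$.

In the first model, the three responses are independent given the fair coin $A^1$, and each equals $A^1$ with probability $5/8$. In the second model the same is true with $A^2$ in place of $A^1$. Both models satisfy C1–C4 and they have the same response distribution, yet $Q'\nsim Q$. Use the constant estimators $(c,g)$ at $Q$ and $(c',g')$ at $Q'$. The weaker reading would then give both $P(\hat Q\sim Q)\to1$ and $P(\hat Q\sim Q')\to1$, which is impossible.

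This example also refutes Remark 3 of LXY, which claims that $\hat Q$ is consistent under C1–C4 alone when $(c,g)$ is fitted by least squares. The gap lies in the use of their Proposition 4. That proposition says that one column of the true $T$-matrix lies outside the column space of the competing one, after a row of ones is appended to each. Their proof of Theorem 2 needs the same of the $p$-weighted sum of the columns, and this does not follow from $p\succ0$.

**The order restriction.** Theorem 2 is also false if $\hat c(Q')\succeq\hat g(Q')$ is dropped. Let $k=8$, $m=12$ and $L=\{9,10,11,12\}$. Take for $M_1,\dots,M_8$ the six pairs and two of the triples in $L$, so that C5 holds. Let $c_i=3/4$ and $g_i=1/4$ for all $i$.

For $B\subseteq L$ and $0<t<1$, let $\pi_B$ be the distribution under which the attributes in $q_B$ are present and the others are independent Bernoulli$(t)$. Put $p=\frac1{16}\sum_B\pi_B$, so that $p\succ0$. For $i\in L$,
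$$\xi^i(A)\,\pi_B(A)=\begin{cases}\pi_B(A),& q_i\subseteq q_B,\\ t^{|q_i\setminus q_B|}\,\pi_{B\cup\{i\}}(A),&\text{otherwise.}\end{cases}$$
Fix $z\in\{0,1\}^L$ and multiply $p_A$ successively by the four factors $P(R^i=z_i\mid A)$, each of which is affine in $\xi^i(A)$. The rule above gives
$$p_A\,P(R^i=z_i\text{ for all }i\in L\mid A)=\sum_B w_{B,z}(t)\,\pi_B(A),$$
where the $w_{B,z}$ are polynomials. At $t=0$ each multiplication only scales each coefficient by $1/4$ or $3/4$, so $w_{B,z}(0)>0$. For small $t>0$, therefore, the $w_{B,z}(t)$ form a probability distribution on the pairs $(B,z)$.

It follows that $R$ also obeys a DINA model whose eight attributes are the indicators of $i\notin B$ and the values $z_i$, for $i\in L$.

- An item $i\in L$ requires the attribute $z_i$, and has $c_i'=1$ and $g_i'=0$.
- An item $j\le 8$ requires the attributes "$i\notin B$" for all $i\in M_j$, and has $c_j'=1/4+t/2$ and $g_j'=3/4$.

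Each of the first eight rows of this matrix $Q'$ has at least two ones, so $Q'\nsim Q$.

At $Q'$ use unrestricted least squares, so that the loss there tends to zero. At the matrices equivalent to $Q$ use $((1-\epsilon)\tilde c+\epsilon\tilde g,\ \tilde g)$, where $(\tilde c,\tilde g)$ is the estimator of Corollary 1. For fixed $\epsilon\in(0,1)$, the loss at these matrices has a positive limit by Proposition 2 below, so $P(\hat Q\sim Q)\to0$. This remains true if $\epsilon=\epsilon_N$ tends to zero slowly enough, and the estimator at $Q$ is then consistent.

## 4 Proofs of the theorems

### 4.1 Preliminary results: three propositions

We work with the DINA model. Suppose that a competing model satisfies
$$T_{c',g'}(Q')p'=T_{c,g}(Q)p.\tag{2}$$
Call a polynomial $f(x_1,\dots,x_m)$ *multi-affine* if it has degree at most one in each variable. Since $p$ and $p'$ both sum to one, (2) and linearity give
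$$\sum_Ap_A\,f(\theta(A))=\sum_Ap'_A\,f(\theta'(A))\qquad\text{for every multi-affine }f.\tag{3}$$

**Proposition 1.** *If $Q$ is complete and a consistent estimator of $(c,g)$ exists, then C5 holds.*

**Proof.** Suppose that C5 fails. It suffices to find two parameter values as in Definition 1 with different $(c,g)$ and the same response distribution. Start from $c_i=3/4$, $g_i=1/4$, and independent attributes with means $t_j=1/2$. If row $i$ is zero, we can simply change $g_i$.

For the other cases, let $J\subseteq\{1,\dots,k\}$ and $I\subseteq\{k+1,\dots,m\}$. If $J\cap q_I=\emptyset$, then
$$E\Big[\prod_{j\in J}(c_j-R^j)\prod_{i\in I}(R^i-g_i)\Big]=\prod_{j\in J}(c_j-g_j)(1-t_j)\;\prod_{i\in I}(c_i-g_i)\;\prod_{j\in q_I}t_j ,\tag{4}$$
and otherwise the expectation is zero. Hold $c_1,\dots,c_k$ and $g_{k+1},\dots,g_m$ fixed. The products inside the expectation span all functions of $R$, so these moments determine its distribution.

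Choose an attribute $j$ at which C5 fails. Move $t_j$ slightly, and change $g_j$ so as to preserve $(c_j-g_j)(1-t_j)$.

- If $M_j=\emptyset$, then $j$ lies in no $q_I$, and nothing more is needed.
- If $M_j=\{i\}$, then $j\in q_I$ exactly when $i\in I$. Change $c_i$ so as to preserve $(c_i-g_i)t_j$.
- If $M_j=M_l$ with $l\ne j$, then $j\in q_I$ exactly when $l\in q_I$. Change $t_l$ so as to preserve $t_jt_l$, and $g_l$ so as to preserve $(c_l-g_l)(1-t_l)$.

In each case $g_j$ has changed and none of the moments has. ∎

The next proposition is the central one, and it is proved in the Appendix. In it and in Proposition 3, $Q'$ is any binary $m\times k$ matrix and $p'$ is any probability vector.

**Proposition 2.** *Assume C1, C4, C5, $c\succ g$ and $c'\succeq g'$. Then (2) implies $(c',g')=(c,g)$.*

**Proposition 3.** *Assume C1, C4 and $c_i\ne g_i$ for all $i$. If (2) holds with $(c',g')=(c,g)$, then $(Q',p')=(Q,p)$ after the attributes of the competing model are relabeled.*

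**Proof.** For $z\in\{0,1\}^m$, apply (3) to
$$f(x)=\prod_{i:\,z_i=1}\frac{x_i-g_i}{c_i-g_i}\ \prod_{i:\,z_i=0}\frac{c_i-x_i}{c_i-g_i}.$$
This shows that the vector $\xi=(\xi^1,\dots,\xi^m)$ under $p$ has the same distribution as $\xi'$ under $p'$. By C1 and C4, $\xi$ takes $2^k$ values, each with positive probability. The map $\xi'$ has at most $2^k$ values, so the two maps have the same range.

The range determines whether $q_i\subseteq q_I$: this holds exactly when every vector in the range that equals one on $I$ also equals one at $i$. The same criterion applies to $Q'$. Taking $I=\{1,\dots,k\}\setminus\{j\}$, we obtain
$$j\notin q_i\iff q_i'\subseteq\bigcup_{l\le k,\ l\ne j}q_l'.\tag{5}$$
With $i=j$, this says that each of $q'_1,\dots,q'_k$ contains an attribute belonging to none of the others. There are only $k$ attributes, so after relabeling $q'_j=\{j\}$ for $j\le k$. Now (5) says that $Q'=Q$. The first $k$ coordinates of $\xi$ and of $\xi'$ are then the profile itself, so $p'=p$. ∎

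### 4.2 Proof of the theorems

**Proof of Theorems 1 and 2.** Let $\Omega$ be the compact set of competing models $\omega=(Q',c',g',p')$, subject to $(c',g')=(c,g)$ for Theorem 1 and to $c'\succeq g'$ for Theorem 2. Define the continuous function
$$d(\omega)=|T_{c',g'}(Q')p'-T_{c,g}(Q)p|.$$
Its only zeros in $\Omega$ are the relabelings of the true model. For Theorem 1 this is Proposition 3. For Theorem 2 it follows from Propositions 1, 2 and 3 in turn. By compactness, $d$ is bounded away from zero outside any neighborhood of these zeros.

For Theorem 1, set $(\hat c(Q'),\hat g(Q'))=(c,g)$ for all $Q'$. In both cases let $\hat\omega=(\hat Q,\hat c(\hat Q),\hat g(\hat Q),\hat p)$. Since $\hat Q$ and $\hat p$ are minimizers,
$$d(\hat\omega)\le|T_{\hat c(Q),\hat g(Q)}(Q)p-\alpha|+|\alpha-T_{c,g}(Q)p|.\tag{6}$$
The right side tends to zero in probability, by the law of large numbers and the convergence of $(\hat c(Q),\hat g(Q))$. Hence the distance from $\hat\omega$ to the set of relabelings of the true model tends to zero in probability. As there are finitely many matrices, this gives both conclusions.

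If the item parameters and $\hat p$ are recomputed after $\hat Q$ is reordered to equal $Q$, the resulting model still satisfies (6), and the conclusion is the same. ∎

**Proof of Theorem 3.** Under the DINO model,
$$1-\theta_i(A)=(1-c_i)+(c_i-g_i)\prod_{j\in q_i}(1-A^j).$$
Thus the complemented responses and attributes follow a DINA model with the same $Q$, and with $(1-g,1-c)$ in place of $(c,g)$. This substitution preserves the hypotheses. For every competing model, it turns the residual $Up'-\beta$ into the negative of the DINA residual. The losses therefore coincide, and Theorems 1 and 2 apply. ∎

**Proof of Corollary 1.** Necessity is Proposition 1. Under C5, let $\tilde\omega=(Q,\tilde c,\tilde g,\tilde p)$ be the restricted least squares fit. Then $d(\tilde\omega)\le2|\alpha-T_{c,g}(Q)p|\to0$ in probability. Proposition 2 and compactness give $(\tilde c,\tilde g)\to(c,g)$ in probability. ∎

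## Appendix: Technical proof

**Proof of Proposition 2.** No row of $Q$ is zero and $p\succ0$, so $g_i<ER^i<c_i$. By (2), also $g_i'\le ER^i\le c_i'$. Hence
$$g_i'<c_i\quad\text{and}\quad g_i<c_i'\qquad\text{for all }i.\tag{7}$$

Number the attributes, together with the first $k$ items, so that $|M_1|\ge\dots\ge|M_k|$. For $j\le k$ put
$$F_j(x)=\prod_{l<j}(x_l-g_l')\prod_{i>k,\ i\notin M_j}(x_i-g_i).$$
The sets $M_l$ are distinct, so for each $l<j$ some item of $M_l$ lies outside $M_j$. At $x=\theta(A)$, the second product therefore vanishes unless $A^l=1$ for all $l<j$. In that case the first product is positive by (7). No item in the second product requires attribute $j$. Thus:

> $(*)$ $F_j(\theta(A))$ is nonnegative. It is zero unless $A^l=1$ for all $l<j$. It is positive at $A=\mathbf 1$ and at $A=\mathbf 1-e_j$.

*Step 1. The attributes of the competing model can be relabeled so that $j\in q_j'$ for all $j\le k$.*

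Suppose that $q_j'\subseteq\bigcup_{l<j}q_l'$ for some $j\le k$. If $F_j(\theta'(A))\neq0$, then $A$ has every attribute in this union, and so $\theta_j'(A)=c_j'$. Hence $f=(x_j-c_j')F_j$ vanishes at every $\theta'(A)$.

Pick $i\in M_j$ and apply (3) to $(x_i-g_i)f$. The right side is zero. Only profiles with $A^j=1$ contribute to the left side, so by $(*)$ it is a positive multiple of $c_j-c_j'$. Hence $c_j'=c_j$. But then $f(\theta(A))\le0$ for all $A$, with strict inequality at $\mathbf 1-e_j$. This contradicts (3) for $f$.

So each of $q_1',\dots,q_k'$ contains an attribute that is absent from its predecessors. Give the label $j$ to such an attribute of $q_j'$.

*Step 2. For $j=k,k-1,\dots,1$, we have $(c_i',g_i')=(c_i,g_i)$ for every $i\in\{j\}\cup M_j$.*

Assume the claim for all indices larger than $j$. In particular, $g_l'=g_l$ for $j<l\le k$. Put
$$W(x)=F_j(x)\prod_{j<l\le k}(x_l-g_l').$$
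This weight leaves at most the two profiles $\mathbf 1$ and $\mathbf 1-e_j$ in either model.

- In the true model, $W(\theta(A))$ is positive at these two profiles and zero elsewhere, by $(*)$ and the induction hypothesis.
- In the competing model, $W(\theta'(A))$ is zero elsewhere by Step 1, because $W$ has the factor $x_l-g_l'$ for every $l\le k$ other than $j$.

By C5, the set $\{j\}\cup M_j$ has at least three items, and $W$ involves none of them. Let $h,i,n$ be any three distinct items in this set, and put $y=\theta_i'(\mathbf 1-e_j)$. Since $\theta_h'(\mathbf 1)=c_h'$, the polynomial
$$f=(x_h-c_h')(x_i-y)\,W$$
vanishes at every $\theta'(A)$. Apply (3) to $(x_n-c_n)f$ and to $(x_n-g_n)f$. On the left side, only $\mathbf 1-e_j$ contributes in the first case and only $\mathbf 1$ in the second. Cancelling nonzero factors gives
$$(g_h-c_h')(g_i-y)=0,\qquad (c_h-c_h')(c_i-y)=0.$$

By (7), the first equation gives $y=g_i$. The second then gives $c_h'=c_h$. Moreover, $y$ is either $c_i'$ or $g_i'$, and $c_i'>g_i$, so $g_i'=g_i$. Since $h$ and $i$ were arbitrary, the induction is complete.

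Every item requires some attribute, so $(c',g')=(c,g)$. ∎

## References

Chen, Y., J. Liu, G. Xu, and Z. Ying (2015). Statistical analysis of $Q$-matrix based diagnostic classification models. *Journal of the American Statistical Association* 110, 850–866.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

Gu, Y. and G. Xu (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. *Psychometrika* 84, 468–483. arXiv:1711.03174.

Gu, Y. and G. Xu (2021). Sufficient and necessary conditions for the identifiability of the $Q$-matrix. *Statistica Sinica* 31, 449–472. arXiv:1810.03819.

Gu, Y. and G. Xu (2023). Identifiability of hierarchical latent attribute models. *Statistica Sinica* 33. arXiv:1906.07869.

Junker, B. and K. Sijtsma (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement* 25, 258–272.

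Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* 18, 95–138.

Lazarsfeld, P. F. and N. W. Henry (1968). *Latent Structure Analysis*. Houghton Mifflin.

Lin, M. and G. Xu (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, J., G. Xu, and Z. Ying (2011). Learning item-attribute relationship in $Q$-matrix based diagnostic classification models. arXiv:1106.0721.

Liu, J., G. Xu, and Z. Ying (2013). Theory of self-learning $Q$-matrix. *Bernoulli* 19, 1790–1817. arXiv:1010.6120.

Tatsuoka, K. (1983). Rule space: an approach for dealing with misconceptions based on item response theory. *Journal of Educational Measurement* 20, 345–354.

Templin, J. and R. Henson (2006). Measurement of psychological disorders using cognitive diagnosis models. *Psychological Methods* 11, 287–305.

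Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics* 45, 675–707.

Xu, G. and S. Zhang (2016). Identifiability of diagnostic classification models. *Psychometrika* 81, 625–649.
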